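# LINEARIZATION ERROR IN KERNEL SPACE: A SECOND-MOMENT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the Kernel Linearization Error Bound, the main theorem behind Kernelized Dynamics Pruning (KDP). We write each one-step residual as a matrix with $2m$ rows acting on a vector that contains no trained parameter. Generalization then reduces to Cauchy–Schwarz and the concentration of one sample mean per layer. No Rademacher complexity, contraction lemma or covering argument is needed, and the one tail bound used is proved in a few lines. We obtain the original inequality in root-mean-square norm, with an explicit constant, for every fixed bounded feature map and for jointly learned Fourier features with bounded frequencies. Read pointwise, or with a universal constant and no further conditions, the original statement is false. Four counterexamples show why qualifications are unavoidable.

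## 1 INTRODUCTION

Layer pruning shortens a large language model by deleting or replacing consecutive layers. KDP (Anonymous, n.d.) replaces such a block by a product of linear maps in a learned feature space. Theorem 1 of that paper bounds the resulting $k$-step error by a one-step term times a geometric sum.

The original argument combines a Rademacher generalization theorem, a contraction lemma for a vector-valued loss, and a complexity estimate for a matrix class. That estimate treats the feature map as fixed, although the theorem trains it. A closely related rigorous bound, due to Kostic et al. (2022), also fixes the features, and it uses three concentration inequalities. Appendix A discusses these works and the sources of our ideas.

A mean squared linear residual depends on the data only through second moments. This suggests a question: *can one second-moment matrix control all transition operators and all feature maps at once?* It can, if the trained parameters are moved into a single matrix. Our contributions are:

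- A self-contained proof of the bound, which holds for all admissible parameters and not only for empirical minimizers.
- A treatment of learned Fourier features by the same proof, at the original rate in $m$, $n$ and $\delta$.
- Counterexamples to the unqualified statement. The norm cannot be pointwise, and the constant must in general depend on the feature family, the operator bound and the depth.

## 2 PRELIMINARIES & THEORETICAL ANALYSIS

### 2.1 PROBLEM SETUP & TARGET INEQUALITY

**Forward Formulation.** A random input $\mathbf x$ produces representations $\mathbf h_0,\dots,\mathbf h_N\in\mathbb R^d$ through

$$\mathbf h_{i+1}=\mathbf h_i+\mathrm f_i(\mathrm{Norm}(\mathbf h_i)).\tag{1}$$

The training set consists of $n$ independent copies of $\mathbf x$. We write $\mathbb E$ for expectation over a fresh input and $\widehat{\mathbb E}$ for the training average. Different layers may be arbitrarily dependent.

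**Kernel Model.** The measurable feature maps $\varphi_\theta:\mathbb R^d\to\mathbb R^{2m}$, $\theta\in\Theta$, satisfy $\|\varphi_\theta(\mathbf h)\|\le R_\varphi$. An operator is *admissible* if $\|\mathbf A\|_{\rm op}\le B_{\mathbf A}$. Both bounds are positive. KDP uses the Fourier features of Rahimi & Recht (2007), for which $R_\varphi=1$:

$$\varphi_\theta(\mathbf h)=m^{-1/2}\big(\cos(\langle\mathbf w_j,\mathbf h\rangle+b_j),\ \sin(\langle\mathbf w_j,\mathbf h\rangle+b_j)\big)_{j=1}^m.\tag{2}$$

**Errors.** Define

$$\mathbf r_i=\varphi_\theta(\mathbf h_{i+1})-\mathbf A_i\varphi_\theta(\mathbf h_i),\qquad \mathcal E_{k,l}=\varphi_\theta(\mathbf h_{l+k})-\mathbf A_{l+k-1}\cdots\mathbf A_l\,\varphi_\theta(\mathbf h_l).$$

An empirical risk minimization (ERM) solution $(\widehat\theta,\{\widehat{\mathbf A}_i\})$ minimizes $\sum_i\widehat{\mathbb E}\|\mathbf r_i\|^2$, and $L_{\rm ERM}$ is the minimum. We use only that each summand is at most $L_{\rm ERM}$, so a maximum over layers would serve equally well.

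The KDP theorem asserts that, with probability at least $1-\delta$, for all $l$ and $k$,

$$\big\|\mathcal E_{k,l}(\widehat\theta,\{\widehat{\mathbf A}_i\})\big\|\le\sqrt{L_{\rm ERM}+CB_{\mathbf A}^2R_\varphi^2\sqrt{\frac{2m\log(2m/\delta)}{n}}}\ \cdot\sum_{j=0}^{k-1}B_{\mathbf A}^{k-1-j}.\tag{3}$$

Its statement leaves $C$ unspecified, and its proof calls $C$ universal. We read the left side as $\|\mathcal E\|_{L^2}=(\mathbb E\|\mathcal E\|^2)^{1/2}$, in keeping with the expected loss in Equations 8–10 of that paper.

**Notation.** For finite or infinite matrices, $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ denote the Frobenius inner product and norm. The matrices of a given shape with finite Frobenius norm form a separable Hilbert space.

### 2.2 ONE MATRIX FOR ALL TRAINED PARAMETERS

We say that the feature family *factors with constant $\kappa$* if, on the set of possible representations,

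$$\varphi_\theta(\mathbf h)=\mathbf T_\theta\,\psi(\mathbf h),\qquad\|\psi(\mathbf h)\|\le1,\qquad\|\mathbf T_\theta\|_{\rm op}\le\kappa R_\varphi.\tag{4}$$

Here $\mathbf T_\theta$ is linear, and $\psi$ is a measurable map into a Euclidean space or $\ell^2$ that does not depend on $\theta$. For a single feature map this is no extra assumption: take $\psi=\varphi/R_\varphi$, $\mathbf T=R_\varphi\mathbf I$ and $\kappa=1$.

Under Equation 4 the residual is

$$\mathbf r_i=\mathbf M_i\mathbf z_i,\qquad \mathbf M_i=\sqrt2\,\big[\,\mathbf T_\theta,\ -\mathbf A_i\mathbf T_\theta\,\big],\qquad \mathbf z_i=\frac1{\sqrt2}\begin{pmatrix}\psi(\mathbf h_{i+1})\\ \psi(\mathbf h_i)\end{pmatrix}.\tag{5}$$

The vector $\mathbf z_i$ has norm at most one and is unaffected by training. Everything trained sits in $\mathbf M_i$, whose $2m$ rows account for the factor $\sqrt{2m}$ in Equation 3.

### 2.3 THEORETICAL RESULTS

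We first state the bound and then identify the families it covers. All proofs are in Appendix B.

**Theorem 1 (Kernel Linearization Error Bound).** *Assume Equation 4. Let $\delta\in(0,1)$ and*

$$\varepsilon=4\kappa^2(1+B_{\mathbf A}^2)R_\varphi^2\sqrt{\frac{2m\log(2N/\delta)}{n}}.$$

*With probability at least $1-\delta$, for all $\theta$, all admissible $\{\mathbf A_i\}$, and all $l\ge0$, $k\ge1$ with $l+k\le N$,*

$$\|\mathcal E_{k,l}\|_{L^2}\le\sum_{j=0}^{k-1}B_{\mathbf A}^{k-1-j}\sqrt{\widehat{\mathbb E}\|\mathbf r_{l+j}\|^2+\varepsilon}.\tag{6}$$

*On this event every ERM solution satisfies Equation 3 with*

$$C=4\kappa^2(1+B_{\mathbf A}^{-2})\sqrt{\log_2(2N)}.$$

*If $B_{\mathbf A}\ge1$ and $N\le m$, one may take $C=8\kappa^2$.*

The last case is the one relevant to KDP. The condition $B_{\mathbf A}\ge1$ says that the identity is admissible, and the main KDP experiments use $m=512$ with at most 40 layers. Since Equation 6 is uniform, it also applies to the output of an inexact optimizer.

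**Lemma 1 (Fourier Factorization).** *Suppose all representations satisfy $\|\mathbf h\|\le\rho$. The family of all maps in Equation 2 with $\|\mathbf w_j\|\le\Lambda$ and arbitrary phases factors with $\kappa=e^{\Lambda\rho}$, for every $d$ and $m$.*

**Corollary 1 (Feature Families).** *The conclusions of Theorem 1 hold:*

1. *for any fixed bounded feature map, with $\kappa=1$;*
2. *for any finite family of bounded maps, with $\kappa=1$ and $N|\Theta|$ in place of $N$ in $\varepsilon$ and in the statements about $C$;*
3. *for jointly learned Fourier features as in Lemma 1, with $\kappa=e^{\Lambda\rho}$.*

A model with finite vocabulary and context length has bounded representations. Part 3 therefore covers the learnable KDP kernel whenever its parameters range over a bounded set.

## 3 ABLATION OF THE HYPOTHESES

Theorem 1 does not give a pointwise bound, and it does not give one constant for all models. Neither is possible, even for Fourier features.

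**Proposition 1 (Failure of the Unqualified Statement).** *Fix any $C>0$, and let $m=1$, $\delta=1/10$. In each setting below, there is an instance with the features of Equation 2 in which, with probability greater than $\delta$, an ERM solution violates Equation 3 at $k=1$.*

- *(a) **Pointwise norm.** The features are fixed, $N=B_{\mathbf A}=1$, and the error is measured at individual inputs.*
- *(b) **Unrestricted feature learning.** The norm is $L^2$ and $N=B_{\mathbf A}=1$.*
- *(c) **Small operator bound.** The norm is $L^2$, the features are fixed and $N=1$.*
- *(d) **Unrestricted depth.** The norm is $L^2$, the features are fixed and $B_{\mathbf A}=1$.*

These failures correspond, in order, to four steps of the original argument. It passes from an expectation to an individual residual, omits the complexity of $\Theta$, replaces $(1+B_{\mathbf A})^2$ by a multiple of $B_{\mathbf A}^2$, and drops the cost of a union bound over layers.

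Examples (b) and (d) also show that the growth rates $\sqrt{\log|\Theta|}$ and $\sqrt{\log N}$ in our constants cannot be improved uniformly in $m$. For learned frequencies, (b) forces $C$ to grow at least linearly in $\Lambda\rho$. Our constant is exponential in $\Lambda\rho$, and we do not claim that this is optimal.

## 4 CONCLUSION

The KDP error bound follows from one factorization of the residual, one tail bound for a sample mean, and Cauchy–Schwarz. The same argument handles fixed and learned features, and it makes explicit the dependencies that the original constant conceals.

## REFERENCES

Anonymous. KDP: Simplifying Representation Dynamics in Kernel Space. Manuscript under double-blind review, n.d.

Andrew Cotter, Joseph Keshet, and Nathan Srebro. Explicit Approximations of the Gaussian Kernel, 2011. arXiv:1109.4603.

Wassily Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

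Olav Kallenberg and Rafał Sztencel. Some Dimension-Free Features of Vector-Valued Martingales. *Probability Theory and Related Fields*, 88:215–247, 1991.

Vladimir Kostic, Pietro Novelli, Andreas Maurer, Carlo Ciliberto, Lorenzo Rosasco, and Massimiliano Pontil. Learning Dynamical Systems via Koopman Operator Regression in Reproducing Kernel Hilbert Spaces. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2205.14027.

Andreas Maurer and Massimiliano Pontil. $K$-Dimensional Coding Schemes in Hilbert Spaces, 2010. arXiv:1002.0832.

Andreas Maurer and Massimiliano Pontil. Some Hoeffding- and Bernstein-type Concentration Inequalities, 2021. arXiv:2102.06304.

Iosif Pinelis. Optimum Bounds for the Distributions of Martingales in Banach Spaces. *Annals of Probability*, 22:1679–1706, 1994.

Ali Rahimi and Benjamin Recht. Random Features for Large-Scale Kernel Machines. In *Advances in Neural Information Processing Systems*, 2007.

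Shai Shalev-Shwartz, Ohad Shamir, and Karthik Sridharan. Learning Kernel-Based Halfspaces with the 0-1 Loss. *SIAM Journal on Computing*, 40(6), 2011.

John Shawe-Taylor, Christopher Williams, Nello Cristianini, and Jaz Kandola. On the Eigenspectrum of the Gram Matrix and the Generalization Error of Kernel-PCA. *IEEE Transactions on Information Theory*, 51(7), 2005.

## APPENDIX

## A RELATED WORK

**Linear Dynamics in Feature Space.** Kostic et al. (2022, Theorem 3) bound the one-step generalization gap uniformly over operators of bounded rank and Hilbert–Schmidt norm, for a fixed feature map. They split the gap into output, input and cross-covariance terms, and apply one scalar and two operator concentration inequalities. Their bound adapts to the covariance, which ours does not, and it carries a logarithm of $n$. Equation 5 replaces the three terms by one and allows the features to be learned. Our passage from one step to $k$ steps is the telescoping argument of KDP, written as a recursion.

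**Quadratic Losses.** Writing a squared norm as a Frobenius inner product, at the cost of the square root of a rank, comes from the analysis of kernel PCA (Shawe-Taylor et al., 2005; see also Maurer & Pontil, 2010). The closest argument in technique is that of Maurer & Pontil (2021, Section 4.3), who combine it with concentration in Hilbert space to study subspace selection. What we add is the reduction of the jointly trained KDP loss to this form.

**Tools.** Lemma 2 below is the known Hilbert-space Hoeffding inequality (Pinelis, 1994, Theorem 3.5; see also Kallenberg & Sztencel, 1991). The proof given here combines the hyperbolic cosine used by Pinelis with the chord bound of Hoeffding (1963), and we claim no novelty for it. Lemma 1 uses the standard Taylor feature map (Cotter et al., 2011). The idea of placing nonlinear predictors in a ball of one fixed kernel space appears in Shalev-Shwartz et al. (2011).

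## B PROOF

**Lemma 2 (Tail Bound).** *Let $\xi_1,\dots,\xi_n$ be independent mean-zero vectors in a real separable Hilbert space, with $\|\xi_s\|\le c$. Then $\Pr(\|\sum_s\xi_s\|\ge t)\le2e^{-t^2/(2nc^2)}$ for all $t>0$.*

*Proof.* Expectations here are over the $\xi_s$. For $\lambda>0$, the function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Fix a vector $a$ of norm $\alpha$. Then

$$\|a+\xi_s\|^2\le\alpha^2+c^2+2\langle a,\xi_s\rangle.$$

The right side lies in $[(\alpha-c)^2,(\alpha+c)^2]$, and its mean is the midpoint of this interval. Bounding the function by its chord gives

$$\mathbb E\cosh(\lambda\|a+\xi_s\|)\le\tfrac12\big[\cosh\lambda(\alpha-c)+\cosh\lambda(\alpha+c)\big]=\cosh(\lambda\alpha)\cosh(\lambda c).$$

Conditioning on successive partial sums yields $\mathbb E\cosh(\lambda\|\sum_s\xi_s\|)\le\cosh^n(\lambda c)\le e^{n\lambda^2c^2/2}$. Apply Markov's inequality, with $\cosh(\lambda t)\ge e^{\lambda t}/2$ and $\lambda=t/(nc^2)$. ∎

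***Proof of Theorem 1.*** Let $\mathbf M_i$ and $\mathbf z_i$ be as in Equation 5. Put $\mathbf S_i=\mathbb E\,\mathbf z_i\mathbf z_i^\top$ and $\widehat{\mathbf S}_i=\widehat{\mathbb E}\,\mathbf z_i\mathbf z_i^\top$.

**One sample mean per layer.** We have $\|\mathbf z_i\|\le1$, $\|\mathbf S_i\|_F\le1$ and $\mathbf S_i\succeq0$, so

$$\|\mathbf z_i\mathbf z_i^\top-\mathbf S_i\|_F^2=\|\mathbf z_i\|^4+\|\mathbf S_i\|_F^2-2\mathbf z_i^\top\mathbf S_i\mathbf z_i\le2.$$

By Lemma 2 and a union bound, with probability at least $1-\delta$,

$$\|\mathbf S_i-\widehat{\mathbf S}_i\|_F\le2\sqrt{\log(2N/\delta)/n}\qquad(0\le i<N).\tag{7}$$

This event involves neither $\theta$ nor the $\mathbf A_i$. The rest of the proof is deterministic.

**One step.** The matrix $\mathbf M_i\mathbf M_i^\top=2(\mathbf T_\theta\mathbf T_\theta^\top+\mathbf A_i\mathbf T_\theta\mathbf T_\theta^\top\mathbf A_i^\top)$ has size $2m\times2m$. Hence

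$$\|\mathbf M_i^\top\mathbf M_i\|_F=\|\mathbf M_i\mathbf M_i^\top\|_F\le\sqrt{2m}\,\|\mathbf M_i\mathbf M_i^\top\|_{\rm op}\le2\sqrt{2m}\,\kappa^2(1+B_{\mathbf A}^2)R_\varphi^2.$$

Cauchy–Schwarz and Equation 7 now give

$$\mathbb E\|\mathbf r_i\|^2-\widehat{\mathbb E}\|\mathbf r_i\|^2=\big\langle\mathbf M_i^\top\mathbf M_i,\ \mathbf S_i-\widehat{\mathbf S}_i\big\rangle_F\le\varepsilon.$$

**Several steps.** We have $\mathcal E_{1,l}=\mathbf r_l$ and $\mathcal E_{k+1,l}=\mathbf A_{l+k}\mathcal E_{k,l}+\mathbf r_{l+k}$. Therefore

$$\|\mathcal E_{k+1,l}\|_{L^2}\le B_{\mathbf A}\|\mathcal E_{k,l}\|_{L^2}+\|\mathbf r_{l+k}\|_{L^2},$$

and Equation 6 follows by induction.

At an ERM solution, $\widehat{\mathbb E}\|\mathbf r_i\|^2\le L_{\rm ERM}$. The first value of $C$ follows from $\log(2N/\delta)\le\log_2(2N)\log(2m/\delta)$. The second follows from $1+B_{\mathbf A}^2\le2B_{\mathbf A}^2$ and $N\le m$. ∎

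***Proof of Lemma 1.*** Put $\tau=\Lambda\rho$. If $\tau=0$, the features are constant and $\psi=1$ works. Otherwise rescale $\mathbf h$ and the $\mathbf w_j$ reciprocally, so that $\|\mathbf h\|^2\le\tau$ and $\|\mathbf w_j\|^2\le\tau$. Define

$$\psi(\mathbf h)=e^{-\tau/2}\big(\mathbf h^{\otimes p}/\sqrt{p!}\big)_{p\ge0},\qquad\text{so that}\qquad\|\psi(\mathbf h)\|^2=e^{\|\mathbf h\|^2-\tau}\le1.$$

Taylor expansion at $b_j$ shows that the $j$-th cosine coordinate of $\varphi_\theta(\mathbf h)$ is the inner product of $\psi(\mathbf h)$ with

$$m^{-1/2}e^{\tau/2}\big(\cos(b_j+p\pi/2)\,\mathbf w_j^{\otimes p}/\sqrt{p!}\big)_{p\ge0}.$$

The same holds with sine in place of cosine. Take these vectors as the rows of $\mathbf T_\theta$. The squared norms of the two rows indexed by $j$ sum to $e^{\tau+\|\mathbf w_j\|^2}/m\le e^{2\tau}/m$. Thus $\|\mathbf T_\theta\|_{\rm op}\le\|\mathbf T_\theta\|_F\le e^\tau$. ∎

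***Proof of Corollary 1.*** Part 1 uses the factorization noted after Equation 4. For part 2, apply Equation 6 to each map separately with failure probability $\delta/|\Theta|$, and take a union bound. Part 3 follows from Lemma 1. ∎

***Proof of Proposition 1.*** Take $\varphi_{\mathbf w}(\mathbf h)=(\cos\langle\mathbf w,\mathbf h\rangle,\sin\langle\mathbf w,\mathbf h\rangle)^\top$ and $\mathbf v=(1,0)^\top$. At $k=1$, Equation 3 says that the squared error is at most $L_{\rm ERM}+\gamma$, where

$$\gamma=CB_{\mathbf A}^2\sqrt{2\log(20)/n}.$$

Except in (b), let $d=1$ and $\mathbf w=1$.

**(a)** Let $(\mathbf h_0,\mathbf h_1)$ be $(0,0)$ with probability $3/4$ and $(2\pi,\pi)$ otherwise. Then $\varphi(\mathbf h_0)=\mathbf v$ and $\varphi(\mathbf h_1)=\sigma\mathbf v$, where $\sigma$ is a sign with mean $1/2$. Let $\bar\sigma$ be its sample mean. Every ERM solution has $\widehat{\mathbf A}\mathbf v=\bar\sigma\mathbf v$, and $L_{\rm ERM}=1-\bar\sigma^2\le1$. On the quarter of inputs with $\sigma=-1$, the squared error is $(1+\bar\sigma)^2$. This tends to $9/4$ in probability as $n\to\infty$, while $\gamma\to0$.

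**(b)** Let $d=2n$ and let $x$ be uniform on $\{1,\dots,2n\}$. In the standard basis, put $\mathbf h_0=2\mathbf e_x$ and $\mathbf h_1=\mathbf e_x$. Let $\Theta$ consist of the frequencies $\mathbf w_J=\pi\sum_{j\notin J}\mathbf e_j$ with $|J|=n$.

Then $\varphi_{\mathbf w_J}(\mathbf h_0)=\mathbf v$, while $\varphi_{\mathbf w_J}(\mathbf h_1)$ is $\mathbf v$ for $x\in J$ and $-\mathbf v$ otherwise. Some $J$ contains the sample, so $L_{\rm ERM}=0$. Yet every pair $(\mathbf w_J,\mathbf A)$ has mean squared error

$$\tfrac12\|\mathbf v-\mathbf A\mathbf v\|^2+\tfrac12\|\mathbf v+\mathbf A\mathbf v\|^2\ge1.$$

Equation 3 therefore fails for every sample unless $C\ge\sqrt{n/(2\log20)}$. Here $|\Theta|\le4^n$ and $\Lambda\rho=2\pi\sqrt n$.

**(c)** Use the two points of (a) with equal probabilities, and take $n=1$ and $B_{\mathbf A}<1$. Every ERM solution has $\widehat{\mathbf A}\mathbf v=\pm B_{\mathbf A}\mathbf v$. Hence $L_{\rm ERM}=(1-B_{\mathbf A})^2$, and the mean squared error is $1+B_{\mathbf A}^2$. Equation 3 would require $2B_{\mathbf A}\le CB_{\mathbf A}^2\sqrt{2\log20}$, which fails for small $B_{\mathbf A}$.

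**(d)** Let $x$ be uniform on $\{1,\dots,2n\}$, and put $\mathbf h_i=2\pi x+\alpha_i(x)$ and $t=20\cdot4^n$. Concatenate one stage of $2t+1$ steps for each subset $J$ of size $n$. During this stage $\alpha_i$ stays zero on $J$. Off $J$, it rises from $0$ to $\pi/2$ in $t$ equal steps, pauses for one step, and returns to $0$ in $t$ equal steps. Choosing every $\mathbf A_i=\mathbf I$ shows that

$$L_{\rm ERM}\le4^n\cdot2t\cdot\big(\pi/(2t)\big)^2<1/4.$$

Some $J$ contains the sample. At the pause of its stage, every training pair of features is $(\mathbf v,\mathbf v)$. The objective separates over layers, so ERM may choose the minimum-norm solution $\widehat{\mathbf A}_i=\mathbf v\mathbf v^\top$ there. Its mean squared error is $1/2$. Equation 3 thus requires $\gamma>1/4$, which forces $C$ to be at least a constant times $\sqrt n$. Here $N\le41\cdot16^n$.

Finally, each example can be written in the form of Equation 1. In every case $\mathbf h_i$ takes finitely many values and determines $\mathbf h_{i+1}$. Append two constant coordinates $(1,-1)$ with zero frequencies. Layer normalization is then injective on these values, so each $\mathrm f_i$ can be chosen by finite interpolation. ∎
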